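\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\begin{frontmatter}

\title{Tail Dependence Between Unmatched Layers of Multilayer Inhomogeneous Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The upper tail dependence between two network layers is estimated by counting their common hubs, which requires knowing which node is which. We ask what can still be learned when each layer of a multilayer inhomogeneous random graph is anonymized separately. The upper tail dependence coefficient survives. Under regular variation alone, it is the limit of the correlation between the residuals of the two Zipf plots, cut at a data-driven rank. We also determine everything else that survives: a Lipschitz measure of dependence can be estimated consistently if and only if it is a function of the pairwise tail copulas. This excludes Kendall's tau, Spearman's rho, tail dependence at any fixed level, and three-layer tail dependence. Under a second-order condition the Zipf correlation is asymptotically normal at rate $(\log N)^{-1/2}$, and this rate is optimal.
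\end{abstract}

\begin{highlights}
\item Estimate upper tail dependence from separately sorted degree sequences.
\item Characterize the dependence measures that survive the loss of node labels.
\item Prove asymptotic normality and a lower bound of the same order.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A basic question about a multilayer network is whether its layers share their hubs. In the multilayer inhomogeneous random graph (MIRG) of \cite{CWC}, this is measured by the upper tail dependence (UTD) coefficient of the latent weights. Large degrees track large weights \cite{BS,CWC2}, and Han and Wang \cite{HW} used this to show that the overlap of two top-degree lists estimates the UTD coefficient consistently. They applied the overlap to Reddit, and \cite{WY} used a similar count for mobility networks. These analyses begin by matching nodes across layers, which in \cite{HW} is done through user IDs. If each layer is released under its own pseudonyms, the overlap cannot be computed. Is the interlayer dependence then lost?

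For independent pairs, the loss of the pairing is known as the broken sample problem, and the known results are largely negative. DeGroot and Goel \cite{DG} studied the bivariate normal case. Bai and Hsing \cite{BH} proved that a law with finite $\chi^2$-information and maximal correlation below one cannot be consistently distinguished from independence. They also gave special models in which consistent estimation is possible, because a shared component makes values in the two lists coincide, or makes large values nearly coincide. Jiao, Wu and Xu \cite{JWX} proved the converse of the impossibility theorem, using the correlation between the two marginal empirical processes. Their test is between two completely specified laws. These results do not say which features of an unknown dependence structure can be estimated, and they do not allow unknown margins.

We answer this question for the MIRG with regularly varying weights.
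\begin{enumerate}
\item \emph{UTD needs no labels.} Fit a line to the top of each layer's plot of log degree against log rank. The correlation between the two sequences of residuals converges to the UTD coefficient. The margins and the copula are unknown, and no second-order condition is needed.
\item \emph{Exactly the pairwise tail copulas survive.} They determine which Lipschitz measures of dependence can be estimated. In particular, the UTD at level $q$ cannot be estimated for any $q<1$, although its limit as $q\to1$ can.
\item \emph{The optimal rate is $(\log N)^{-1/2}$.} We prove a central limit theorem at this rate and a matching local lower bound.
\end{enumerate}

Section~\ref{sec:model} describes the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:ex} applies them to the weight distributions simulated in \cite{HW}. All proofs are in the Appendix.

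\section{Model}\label{sec:model}

\subsection{Multilayer inhomogeneous random graph}

There are $N$ nodes and $L\ge2$ layers. Let $\mathbf U_1,\dots,\mathbf U_N$ be i.i.d.\ from a copula $C$ on $[0,1]^L$. We use the same symbol for a measure and its distribution function. Given distribution functions $F_l$ on $[0,\infty)$, set
\[
Q_l(u)=F_l^{-1}(1-u),\qquad W_{il}=Q_l(U_{il}),\qquad T_l=\sum_{i=1}^NW_{il}.
\]
Thus $C$ is the survival copula of the weights, and a small $U_{il}$ means a large weight. Given the weights, the edge counts $A_{ijl}=A_{jil}$, for $i\le j$ and $l\in[L]$, are independent Poisson variables with means $g_l(W_{il}W_{jl}/T_l)$. A layer with $g_l\le1$ may have Bernoulli edges instead, and a layer with $T_l=0$ is empty. The degrees are $D_{il}=\sum_jA_{ijl}$. We assume throughout that, for every $l$:
\begin{itemize}
\item[(A1)] $1-F_l$ is regularly varying with index $-\alpha_l<0$.
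\item[(A2)] For some $c_l>0$, either $g_l(x)=c_lx$, or $\alpha_l>1$ and there is $\kappa_l\in(0,\alpha_l-1)$ with $\sup_{x>0}|g_l(x)-c_lx|/x^{1+\kappa_l}<\infty$.
\end{itemize}
This covers Norros--Reittu layers with any tail index, and the choices $x\wedge1$, $x/(1+x)$ and $1-e^{-x}$ when $\alpha_l>1$. Put
\[
a_0=\min_l\min\Big\{\frac1{1+\alpha_l},\ 2\kappa_l\Big(1-\frac1{\alpha_l}\Big)\Big\},
\]
where the second entry is omitted if $g_l$ is linear.

\subsection{Tail copulas and upper tail dependence}

For a function $\Delta$ on $[0,1]^L$ and a nonempty $S\subseteq[L]$, the margin $\Delta_S$ is obtained by setting the coordinates outside $S$ equal to one. Let $\mathcal C$ be the class of copulas for which all the \emph{tail copulas}
\begin{equation}\label{eq:R}
R_S(x)=\lim_{t\downarrow0}C_S(tx)/t,\qquad x\in[0,\infty)^S,
\end{equation}
exist. Copulas are Lipschitz, so the convergence is locally uniform. Each $R_S$ is continuous and homogeneous of degree one, and $0\le R_S(x)\le\min_lx_l$. Our last standing assumption is
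\begin{itemize}
\item[(A3)] $C\in\mathcal C$.
\end{itemize}
Multivariate regular variation of the weights, with a limit measure whose margins are nonzero, implies (A1) and (A3) \cite[Chapter 6]{dHF}. The UTD of layers $s\ne m$ at level $q$, and their UTD coefficient, are
\[
\lambda^{s,m}(q)=\frac{C_{sm}(1-q,1-q)}{1-q},\qquad
\lambda_U^{s,m}=\lim_{q\to1-}\lambda^{s,m}(q)=R_{sm}(1,1).
\]

\subsection{Unmatched layers}

We observe the \emph{unmatched layers}: the nodes of each layer are relabelled by an independent, unobserved, uniform permutation. To treat bulk and tail measures of dependence together, write $|u|=\max_lu_l$ and
\[
\|\Delta\|_*=\max_{\emptyset\ne S\subseteq[L]}\ \sup_{u\in(0,1]^S}\frac{|\Delta_S(u)|}{|u|}.
\]
Any two copulas are at distance at most one in this norm.

\begin{definition}[Estimable measure of dependence]
A \emph{Lipschitz measure of dependence} is a map $\Phi:\mathcal C\to\mathbb R$ that is Lipschitz for $\|\cdot\|_*$. For given $F_l$ and $g_l$, it is \emph{estimable} if some sequence of statistics of the unmatched layers converges in probability to $\Phi(C)$ for every $C\in\mathcal C$.
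\end{definition}

The norm $\|\cdot\|_*$ dominates the uniform norm, so Kendall's tau, Spearman's rho and $\lambda^{s,m}(q)$ are Lipschitz. By \eqref{eq:R}, so is every $R_S(x)$.

\subsection{Zipf residuals}

Let $d_l(1)\ge d_l(2)\ge\cdots$ be the sorted degrees of layer $l$, and let $K\ge2$. When $d_l(K)>d_l(2K)>0$, define
\begin{equation}\label{eq:e}
\hat\alpha_l=\frac{\log2}{\log(d_l(K)/d_l(2K))},\qquad
e_l(k)=\hat\alpha_l\log\frac{d_l(k)}{d_l(K)}-\log\frac Kk,\quad k\le K.
\end{equation}
These are the rescaled residuals of the Zipf plot from the line through ranks $K$ and $2K$. With $\|\cdot\|$ the Euclidean norm on $\mathbb R^K$, put, for $x,y\in(0,1]$,
\[
\hat R^{s,m}_K(x,y)=\frac{xy\sum_{k=1}^Ke_s(\lceil xk\rceil)\,e_m(\lceil yk\rceil)}{\|e_s\|\,\|e_m\|},
\qquad
\hat\lambda^{s,m}_K=\hat R^{s,m}_K(1,1)=\frac{\langle e_s,e_m\rangle}{\|e_s\|\,\|e_m\|}.
\]
Undefined estimators are set to zero.

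The nodes of rank $k$ in the two layers are usually different. Nevertheless, a chance excess of hubs in one layer tends to come with an excess in the other, to the extent that hubs are shared. The residuals at rank $k$ have variances near $1/k$ and covariance near $\lambda_U^{s,m}/k$. Each doubling of the rank therefore supplies about one new observation of the same correlation. For a single sample, the logarithmic growth of the residual sum of squares is familiar from correlation tests of exponentiality \cite{Lock}.

Regular variation does not say how far down the plot the power law is accurate, so $K$ must be chosen from the data. As in \cite{CSN} we use goodness of fit, though with a different criterion. Call $K$ \emph{admissible} if \eqref{eq:e} is defined in every layer and
\begin{equation}\label{eq:adm}
\max_l\|e_l\|^2\le\log K+(\log K)^{3/4}.
\end{equation}
Given a cap $K_N$, let $\hat K$ be the largest admissible $K\le K_N$ in the grid $\mathcal K=\{2^{2^j}:j\ge1\}$.

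\section{Theoretical results}\label{sec:theory}

The first result is the counterpart, without node labels, of \cite[Theorem 3.1]{HW}.

\begin{theorem}[Consistency without labels]\label{thm:cons}
Let $K_N\to\infty$, with $K_N\le N^a$ for some $a<a_0$ and all large $N$. Then for all $s\ne m$ and $x,y\in(0,1]$,
\[
\hat R^{s,m}_{\hat K}(x,y)\stackrel p\longrightarrow R_{sm}(x,y).
\]
In particular, $\hat\lambda^{s,m}_{\hat K}\stackrel p\longrightarrow\lambda_U^{s,m}$.
\end{theorem}

The cap $K_N=\exp(\sqrt{\log N})$ always qualifies, so the estimator needs no knowledge of the model. The main difficulty is that the two margins may depart from a power law in the same way, which would look like dependence. We show that such a departure cannot cancel the sampling noise. The noise alone nearly exhausts the allowance in \eqref{eq:adm}, so an admissible $K$ has negligible bias.

The next theorem shows that nothing more can be recovered.

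\begin{theorem}[Characterization of estimable measures]\label{thm:char}
A Lipschitz measure of dependence $\Phi$ is estimable from the unmatched layers if and only if $\Phi(C)$ depends on $C$ only through the pairwise tail copulas $(R_{sm})_{s<m}$. In that case one estimator works for all $F_l$ and $g_l$ satisfying \textup{(A1)} and \textup{(A2)}.
\end{theorem}

\begin{corollary}\label{cor}
Even if the $F_l$ and $g_l$ are known, none of the following is estimable: Kendall's tau, Spearman's rho, $\lambda^{s,m}(q)$ for a fixed $q\in(0,1)$, and, when $L\ge3$, the three-layer coefficient $R_{123}(1,1,1)$.
\end{corollary}

We turn to the rate of convergence. Fix $s\ne m$, and write $\lambda=\lambda_U^{s,m}$ and $r(t)=R_{sm}(e^{-t/2},e^{t/2})$.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose that, for some $\rho>0$ and $q_s,q_m>0$, as $u\downarrow0$,
\begin{equation}\label{eq:second}
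Q_l(u)=q_lu^{-1/\alpha_l}(1+O(u^\rho))\quad(l=s,m),\qquad
\frac{C_{sm}(u,u)}u=\lambda+O(u^\rho).
\end{equation}
Let $K\to\infty$ be deterministic, with $K\le N^a$ for some $a<\min\{a_0,2\rho/(1+2\rho)\}$. Then
\[
\sqrt{\log K}\,\big(\hat\lambda_K^{s,m}-\lambda\big)\stackrel d\longrightarrow\mathcal N(0,\sigma^2),
\]
where
\[
\sigma^2=2(1+\lambda^2)+\int_{\mathbb R}\big[r(t)r(-t)+\lambda^2r(t)^2-4\lambda e^{-|t|/2}r(t)\big]\,dt.
\]
\end{theorem}

Taking $K=\lfloor N^a\rfloor$ gives the rate $(\log N)^{-1/2}$. It cannot be improved, even locally and with known margins.

\begin{theorem}[Optimality of the rate]\label{thm:low}
Let $L=2$. Suppose that, for some $\eta>0$ and $t_0\in(0,1/3]$,
\begin{equation}\label{eq:wedge}
C(du,dv)\ge\frac{\eta\,du\,dv}{u+v}\quad\text{on }\{u,v\le3t_0,\ 1/6\le u/v\le6\}.
\end{equation}
Then there are $c>0$ and copulas $C^\epsilon\in\mathcal C$, $0\le\epsilon\le c$, with $C^0=C$ and $C^\epsilon(u,u)=C(u,u)+\epsilon u$ for $u\le t_0$, such that the following holds. For $N\ge3$, $\epsilon_N=c/\sqrt{\log N}$ and every statistic $\tilde\lambda$ of the unmatched layers,
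\[
\max_{\epsilon\in\{0,\epsilon_N\}}\PP_{C^\epsilon}\big(|\tilde\lambda-\lambda_U(C^\epsilon)|\ge\epsilon_N/2\big)\ge\frac14 .
\]
\end{theorem}

The perturbation leaves the remainders in \eqref{eq:second} unchanged near zero, so the lower bound applies within the setting of Theorem~\ref{thm:clt}.

\section{Examples}\label{sec:ex}

The simulations in \cite{HW} use $g_l(x)=x$ and $\alpha_l=1.1$, for which $a_0=10/21$.

\subsection{Gumbel copula}
Take Pareto margins and a Gumbel copula with parameter $\theta$. Then $C(u,u)=2u-1+(1-u)^{2^{1/\theta}}$, so \eqref{eq:second} holds with $\rho=1$ and $\lambda=2-2^{1/\theta}$. Put $x=-\log(1-u)$, $y=-\log(1-v)$ and $z=(x^\theta+y^\theta)^{1/\theta}$. The density of $C$ is
\[
e^{x+y-z}(xy)^{\theta-1}z^{1-2\theta}(z+\theta-1)\ge(\theta-1)(xy)^{\theta-1}z^{1-2\theta},
\]
so \eqref{eq:wedge} holds for every $\theta>1$. Here the limit measure charges no ray, so there are no shared values to match between the two lists.

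\subsection{Polar construction}
Let $\mathbf W=V(\Theta,1-\Theta)$, with $V$ Pareto and independent of $\Theta\in[0,1]$, and neither coordinate identically zero. The tails are exactly homogeneous, so \eqref{eq:second} holds for every $\rho$. Asymptotic independence gives $\sigma^2=2$, and full dependence gives $\sigma^2=0$. More generally, $R(x,y)=\lambda\min(x,y)$ gives $\sigma^2=2(1-\lambda^2)^2$. For $\Theta\sim\mathrm{Beta}(0.5,0.5)$, the density of $C$ near the origin is positive, continuous and homogeneous of degree $-1$, so Theorem~\ref{thm:low} applies.

\section{Concluding remarks}

Anonymizing the layers separately hides the dependence in the bulk and the joint tail behavior of three or more layers, but it leaves the pairwise tail copulas visible. The cost in precision is severe. Under asymptotic independence and with $K=100$, the limiting formula gives a standard error of about $0.66$. The results therefore describe what unmatched data disclose in principle, and the Zipf correlation is no substitute for the overlap when labels are available.

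Theorem~\ref{thm:char} concerns consistency over the whole class $\mathcal C$, and a restricted family may reveal more. We have identified the optimal rate but not the smallest asymptotic variance, which remains open.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proofs of the results in Section 3}

\subsection{Preliminary results on degrees and order statistics}

The letter $B$ denotes constants that do not depend on $N$, $K$ or $k$, and $\Lambda=\log K$. We take $2\le K\le N/4$ and drop the layer index when only one layer is involved. Let $V(k)$ be the $k$th smallest of the numbers $NU_{il}$, $i\le N$, and let $Z(k)=\#\{i:NU_{il}\le k\}$. The $k$th largest weight is $w(k)=Q(V(k)/N)$. Define
\[
\xi(k)=\log\frac k{V(k)},\qquad\bar\xi(k)=\xi(k)-\xi(K),\qquad\zeta(k)=\frac{Z(k)-k}k .
\]
Let $e^W$ and $e^0$ be the residuals \eqref{eq:e} computed from $w(k)$ and from $1/V(k)$, respectively, in place of $d(k)$.

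We use standard moment bounds for the beta distribution. If $Y$ is the $k$th smallest of $n$ uniform variables, and $y=nY/k$ or $y=(n+1)Y/k$, then for each fixed $p$ the $L^p$ norms satisfy
\begin{equation}\label{eq:beta}
\|y-1\|_p\le Bk^{-1/2},\qquad\|\log y\|_p\le B,\qquad\|(1+ky)^{-1}\|_p\le B/k .
\end{equation}
Since $|\log y-(y-1)|\le B(y-1)^2(1+|\log y|)$, it follows that
\begin{equation}\label{eq:log}
\|\log y-(y-1)\|_2\le B/k .
\end{equation}
By \eqref{eq:beta} and Chebyshev's inequality, the event
\[
E_K=\{V_l(2K)\ge\tfrac32V_l(K)\text{ for all }l\}
\]
has probability at least $1-B/K$.

The first lemma compares large degrees with large weights, in the spirit of \cite{BS,CWC2}.

\begin{lemma}\label{lem:deg}
Let $0<a<a_0$. There are $\delta>0$ and events $\Omega_N$ with $\PP(\Omega_N)\to1$ such that, for every $K\le N^a$, on $\Omega_N\cap E_K$ the vectors $e$ and $e^W$ are defined and $\|e-e^W\|\le N^{-\delta}$ in every layer.
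\end{lemma}

\begin{proof}
Choose $\beta$ with $a/2<\beta<\min\{(1-a)/(2\alpha),\kappa(1-1/\alpha)\}$, omitting the last entry for linear $g$. Put $k_*=\lfloor2N^a\rfloor$. For every $\epsilon>0$, with probability tending to one,
\[
V(k_*)\le3N^a,\qquad N^{(1-a)/\alpha-\epsilon}\le w(k_*)\le w(1)\le N^{1/\alpha+\epsilon}.
\]
Let $\mu_i$ be the mean of $D_i$ given the weights. If $g$ is linear, then $\mu_i=cW_i$. Otherwise (A2) and the law of large numbers give, uniformly in $i$,
\[
|\mu_i-cW_i|\le BW_i\Big(\frac{w(1)}T\Big)^{\kappa}\frac{\sum_jW_j^{1+\kappa}}T=W_i\,o_P(N^{-\beta}).
\]
By Bernstein's inequality and a union bound, $|D_i-\mu_i|\le B(\sqrt{\mu_i\log N}+\log N)$ for all $i$, with probability tending to one. Hence, with probability tending to one,
\[
|D_i-cW_i|\le cN^{-\beta}\max\{W_i,w(k_*)\}\quad\text{for all }i.
\]
Let $\Omega_N$ be the event that this and the first display, with a fixed small $\epsilon$, hold in all layers.

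On $\Omega_N$, for $k\le k_*$, at least $k$ degrees are at least $cw(k)(1-N^{-\beta})$, and at least $N-k+1$ are at most $cw(k)(1+N^{-\beta})$. So $\log d(k)=\log(cw(k))+O(N^{-\beta})$. On $\Omega_N\cap E_K$, regular variation of $Q$ gives $w(K)/w(2K)\ge(3/2)^{1/(2\alpha)}$ for large $N$, and $\log(w(1)/w(K))\le B\log N$. Therefore $\|e-e^W\|\le BN^{a/2-\beta}\log N$.
\end{proof}

The second lemma rests on a mean-square form of Bahadur's representation \cite{Bah}.

\begin{lemma}\label{lem:bah}
We have $\E\|\bar\xi-\zeta\|^2\le B$. For any layers $l,l'$, possibly equal,
\[
\langle e^0_l,e^0_{l'}\rangle=\langle\zeta_l,\zeta_{l'}\rangle+O_P(1)
\]
as $K\to\infty$, uniformly in $N\ge4K$.
\end{lemma}

\begin{proof}
Let $k\le N/2$ and condition on $Z(k)=z$. If $z\ge k$, then $V(k)/k$ has law $\mathrm{Beta}(k,z-k+1)$. If $z<k$, then $(V(k)-k)/(N-k)$ has law $\mathrm{Beta}(k-z,N-k+1)$. Put $j=|z-k|+1$. In both cases $V(k)+z-2k$ has conditional variance at most $j$ and conditional mean at most $1+j^2/k$ in absolute value. Since $Z(k)$ is binomial with mean $k$, we get $\E(V(k)+Z(k)-2k)^2\le B\sqrt k$. With \eqref{eq:beta} and \eqref{eq:log}, this yields
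\[
\|\bar\xi(k)-\zeta(k)\|_2\le B(k^{-3/4}+K^{-1/2}),\qquad\|\zeta(k)\|_2\le k^{-1/2}.
\]
Summing over $k\le K$ gives $\E\|\bar\xi-\zeta\|^2\le B$ and $\E|\langle\bar\xi_l-\zeta_l,\zeta_{l'}\rangle|\le B$.

Next, $e^0(k)=\bar\xi(k)+(\vartheta-1)f(k)$, where
\[
f(k)=\bar\xi(k)+\log\frac Kk,\qquad
\vartheta=\frac{\log2}{\log2+\xi(K)-\xi(2K)}=1+O_P(K^{-1/2}).
\]
We have $\E\|f\|^2\le BK$ and $\E|\langle f_l,\zeta_{l'}\rangle|\le B\sum_k(1+\log(K/k))k^{-1/2}\le B\sqrt K$. Thus $\|e_l^0-\zeta_l\|$ and $\langle e_l^0-\zeta_l,\zeta_{l'}\rangle$ are both $O_P(1)$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:var}
Fix $x,y\in(0,1]$ and $a<1$, and put $X_K=\sum_{k\le K}\zeta_s(\lceil xk\rceil)\zeta_m(\lceil yk\rceil)$. The variances of $X_K$ and $\|\zeta_l\|^2$ are at most $B\Lambda$. As $N\to\infty$, uniformly in $K\le N^a$,
\[
\E\|\zeta_l\|^2=\Lambda+O(1),\qquad xy\,\E X_K=\big(R_{sm}(x,y)+o(1)\big)\Lambda+O(1).
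\]
\end{lemma}

\begin{proof}
Write $\zeta_l(k)=\sum_iv_{il}(k)$, where $v_{il}(k)=(\mathbf 1\{NU_{il}\le k\}-k/N)/k$. Each centered indicator is bounded by one and has absolute mean at most $2k/N$. Hence
\begin{equation}\label{eq:mom}
N\Big|\E\prod_{j=1}^pv_{1l_j}(k_j)\Big|\le\frac{2\min_jk_j}{\prod_jk_j}.
\end{equation}
This bounds the covariances of the $\zeta$'s and, up to a factor four, their fourth joint cumulants. The covariance of two products of two centered variables is a fourth cumulant plus two products of covariances. So the terms $k$ and $k'$ of either sum have covariance at most $B(k\vee k')^{-2}$ in absolute value, and the variance bounds follow.

For the means, use $\E\zeta_l(k)^2=1/k-1/N$ and
\begin{equation}\label{eq:cov}
\E\,\zeta_s(k)\zeta_m(k')=\frac{NC_{sm}(k/N,k'/N)}{kk'}-\frac1N .
\end{equation}
By \eqref{eq:R}, $NC_{sm}(\lceil xk\rceil/N,\lceil yk\rceil/N)=k(R_{sm}(x,y)+o(1))+O(1)$ uniformly in $k\le N^a$. Summing over $k$ completes the proof.
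\end{proof}

The last lemma says that no distortion of the margin can cancel the noise. Its constant does not depend on the function $b$.

\begin{lemma}\label{lem:cancel}
Let $Y_{(1)}<\dots<Y_{(n)}$ be the order statistics of $n=K-1$ independent uniform variables $Y_i$, and put $z_k=\log(k/(KY_{(k)}))$. For every measurable $b:(0,1)\to\mathbb R$,
\[
\PP\Big(\sum_kb(Y_{(k)})^2\le9\Lambda,\ \Big|\sum_kb(Y_{(k)})z_k\Big|>\Lambda^{3/4}\Big)\le B\Lambda^{-1/4}.
\]
\end{lemma}

\begin{proof}
We may assume that $\Lambda^{1/4}\ge18$. Replacing $b$ by $b\mathbf 1\{b^2\le9\Lambda\}$ can only enlarge the event, so we may also assume that $b^2\le9\Lambda$. Put $\tau=n\int_0^1b^2$. Then $\sum_ib(Y_i)^2$ has mean $\tau$ and variance at most $9\Lambda\tau$. If $\tau>\Lambda^{5/4}$, Chebyshev's inequality bounds the probability by $36\Lambda/\tau\le36\Lambda^{-1/4}$.

Now let $\tau\le\Lambda^{5/4}$. We replace $z_k$ by
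\[
z_k'=\frac{k-1-(n-1)Y_{(k)}}{1+KY_{(k)}} .
\]
With $y=KY_{(k)}/k$, we have
\[
z_k'-(1-y)=\frac{k(1-y)^2-(1-y)-1+2Y_{(k)}}{1+ky}.
\]
So \eqref{eq:beta} and \eqref{eq:log} give $\|z_k-z'_k\|_2\le B/k$, and $\E\|z-z'\|^2\le B$. On the event of the lemma, the replacement changes the sum by at most $3\sqrt\Lambda\,\|z-z'\|$. This exceeds $\Lambda^{3/4}/2$ with probability at most $B\Lambda^{-1/2}$.

Set $h(u)=b(u)/(1+Ku)$ and $f(u,v)=h(u)(\mathbf 1\{v<u\}-u)$. Then
\[
\sum_kb(Y_{(k)})z'_k=\sum_{i\ne j}f(Y_i,Y_j).
\]
Since $\int_0^1f(u,v)\,dv=0$, the expectation of $f(Y_i,Y_j)f(Y_{i'},Y_{j'})$ vanishes unless $j=j'$ or $(i',j')=(j,i)$. When $j=j'$ and $i\ne i'$, it equals the variance of $\int_{Y_j}^1h$. By Hardy's inequality this is at most
\[
\int_0^1\Big(\int_v^1h(u)\,du\Big)^2dv\le4\int_0^1u^2h(u)^2\,du\le\frac4{K^2}\int_0^1b^2 .
\]
There are at most $n^3$ such terms. There are at most $2n^2$ other terms, each bounded by $\E f(Y_1,Y_2)^2\le\int uh(u)^2du\le(4K)^{-1}\int b^2$. The second moment of the sum is therefore at most $5\tau$, and the sum exceeds $\Lambda^{3/4}/2$ in absolute value with probability at most $20\Lambda^{-1/4}$.
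\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}

\noindent\textbf{Step 1: Separating bias and noise.}
Fix $K\le K_N$ and a layer. Given $V(K)$ and $V(2K)$, the ratios $Y_{(k)}=V(k)/V(K)$, $k<K$, are the order statistics of $K-1$ uniform variables, and $\bar\xi(k)=\log(k/(KY_{(k)}))$. When $e^W$ is defined, let $\hat\alpha^W$ be the slope in \eqref{eq:e} computed from the weights, and put
\[
b(u)=\hat\alpha^W\log\frac{Q(uV(K)/N)}{w(K)}+\log u .
\]
Otherwise put $b=0$. This function depends only on $V(K)$ and $V(2K)$. Let $\mathbf b(k)=b(Y_{(k)})$ for $k<K$, and $\mathbf b(K)=0$. Whenever $e^W$ is defined,
\[
e^W=\bar\xi+\mathbf b .
\]

Let $G_K$ be the event that $E_K$ holds, that $|X_K-\E X_K|\le\Lambda^{3/4}$, and that in every layer
\begin{gather*}
\|\bar\xi-\zeta\|\le\Lambda^{1/8},\qquad\big|\|\zeta\|^2-\Lambda\big|\le\Lambda^{3/4},\\
\|\mathbf b\|^2>9\Lambda\quad\text{or}\quad|\langle\mathbf b,\bar\xi\rangle|\le\Lambda^{3/4}.
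\end{gather*}
Lemmas~\ref{lem:bah} and \ref{lem:var}, and Lemma~\ref{lem:cancel} applied conditionally, give $\PP(G_K^c)\le B\Lambda^{-1/4}$. Since $\Lambda$ doubles along $\mathcal K$, for $K_0\in\mathcal K$ we have
\begin{equation}\label{eq:union}
\sum_{K\in\mathcal K,\ K_0\le K\le K_N}\PP(G_K^c)\le B(\log K_0)^{-1/4}.
\end{equation}

\noindent\textbf{Step 2: Every large admissible $K$ is accurate.}
Let $K$ be large and admissible, and work on $\Omega_N\cap G_K$. By \eqref{eq:adm} and Lemma~\ref{lem:deg},
\[
\|e^W\|^2\le\Lambda+B\Lambda^{3/4},\qquad\big|\|\bar\xi\|^2-\Lambda\big|\le B\Lambda^{3/4}.
\]
The triangle inequality gives $\|\mathbf b\|^2\le9\Lambda$, so $|\langle\mathbf b,\bar\xi\rangle|\le\Lambda^{3/4}$. Hence
\[
\|\mathbf b\|^2=\|e^W\|^2-\|\bar\xi\|^2-2\langle\mathbf b,\bar\xi\rangle\le B\Lambda^{3/4},
\]
and $\|e-\zeta\|\le B\Lambda^{3/8}$ in every layer. The map $k\mapsto\lceil xk\rceil$ takes each value at most $1+1/x$ times. By the Cauchy--Schwarz inequality, the numerator of $\hat R_K^{s,m}(x,y)$ is $xyX_K+O(\Lambda^{7/8})$ and its denominator is $\Lambda+O(\Lambda^{7/8})$. Lemma~\ref{lem:var} now gives
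\begin{equation}\label{eq:acc}
|\hat R^{s,m}_K(x,y)-R_{sm}(x,y)|\le B\Lambda^{-1/8}+o(1),
\end{equation}
where the $o(1)$ is deterministic and uniform in $K\le K_N$.

\medskip
\noindent\textbf{Step 3: A large fixed $K$ is usually admissible.}
Fix $K=K_0$. As $N\to\infty$, the vector $(V(1),\dots,V(2K))$ converges in law to the first $2K$ points of a unit Poisson process. By the uniform convergence theorem for regularly varying functions,
\begin{equation}\label{eq:eps}
\epsilon(k):=\alpha\log\frac{w(k)}{w(K)}-\log\frac{V(K)}{V(k)}\stackrel p\longrightarrow0,\qquad k\le2K.
\end{equation}
So $\|e^W-e^0\|\to0$ in probability. Lemmas~\ref{lem:bah} and \ref{lem:var} show that $\|e^0\|^2=\Lambda+O_P(\Lambda^{1/2})$ as $K\to\infty$, uniformly over $N$ with $K\le N^a$. With Lemma~\ref{lem:deg} and $\PP(E_K^c)\le B/K$, this gives
\[
\lim_{K_0\to\infty}\liminf_{N\to\infty}\PP(K_0\text{ is admissible})=1 .
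\]
If $K_0\in\mathcal K$ is admissible and $K_N\ge K_0$, then $\hat K\ge K_0$. The theorem follows from \eqref{eq:union} and \eqref{eq:acc} on letting $N\to\infty$ and then $K_0\to\infty$.\qed

\subsection{Proof of Theorem \ref{thm:char} and Corollary \ref{cor}}

\noindent\textbf{Sufficiency.}
Let $\mathcal L$ be the set of stable tail dependence functions, that is, functions $\ell(x)=\int\max_l(x_l\omega_l)\,H(d\omega)$, where $H$ is a measure on the unit simplex with $\int\omega_l\,dH=1$ for all $l$. It is compact under uniform convergence on $[0,1]^L$. We use two standard facts \cite[Chapter 6]{dHF}. Each $C\in\mathcal C$ determines $\ell(x)=\sum_S(-1)^{|S|+1}R_S(x_S)\in\mathcal L$. Conversely, for each $\ell\in\mathcal L$, the formula
\[
\PP(\mathbf U>u)=e^{-\ell(x)},\qquad x_l=-\log(1-u_l),
\]
defines a copula $C^{[\ell]}\in\mathcal C$ whose stable tail dependence function is $\ell$.

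Since $\ell(x)\ge|x|$ and $|x|e^{-|x|}\le1-e^{-|x|}=|u|$, we have
\[
|e^{-\ell(x)}-e^{-\ell'(x)}|\le|u|\sup_{[0,1]^L}|\ell-\ell'|.
\]
By inclusion--exclusion, $\ell\mapsto C^{[\ell]}$ is continuous for $\|\cdot\|_*$.

Let $\pi(\ell)\in\mathbb R^{\mathbb N}$ list the values of the pairwise tail copulas at the rational points of $(0,1]^2$. The map $\pi$ is continuous. If $\Phi$ depends only on the pairwise tail copulas, then $\Phi(C)=\Phi(C^{[\ell]})=\phi(\pi(\ell))$ for some function $\phi$. As $\mathcal L$ is compact, $\phi$ is continuous on the compact set $\pi(\mathcal L)$. Extend it continuously to $\mathbb R^{\mathbb N}$ by Tietze's theorem, and evaluate it at the estimates $\hat R_{\hat K}^{s,m}(x,y)$ with $K_N=\exp(\sqrt{\log N})$. Theorem~\ref{thm:cons} shows that this estimator is consistent.

\medskip
\noindent\textbf{Necessity.}
Let $\mathsf P_C$ be the joint law of the $L$ multisets $\{U_{il}:i\le N\}$. The unmatched layers are generated from these multisets by a mechanism that does not depend on $C$. Hence, for estimable $\Phi$ and $C,C'\in\mathcal C$,
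\begin{equation}\label{eq:same}
\sup_N\TV(\mathsf P_C,\mathsf P_{C'})\le\tfrac12\quad\Longrightarrow\quad\Phi(C)=\Phi(C').
\end{equation}
Let $\Pi$ be the independence copula. Let $\mathcal V$ be the linear span of the signed measures on $[0,1]^L$ with densities of the following two types:
\begin{itemize}
\item[(I)] $\prod_{l\in[L]}\psi_l(u_l)$, where the $\psi_l$ are bounded and at least two of them have integral zero;
\item[(II)] $\int_0^1\prod_{l\in S}\big(t^{-1}\psi_l(u_l/t)\big)\,dt$, where $|S|\ge3$ and each $\psi_l$ is continuous, has compact support in $(0,1)$ and has integral zero.
\end{itemize}
All univariate margins of these measures vanish. The proof consists of four steps.

\medskip
\noindent\textbf{Step 1: Small moves in $\mathcal V$ cannot be detected.}
Let $\Delta\in\mathcal V$, and suppose that $C$ and $C'=C+\epsilon\Delta$ are copulas that dominate $\eta\Pi$ as measures. We claim that, for all $N$,
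\begin{equation}\label{eq:swap}
\TV(\mathsf P_C,\mathsf P_{C'})\le B_\Delta|\epsilon|/\eta .
\end{equation}
Following Lindeberg's replacement method, write
\[
C'^{\otimes N}-C^{\otimes N}=\epsilon\sum_{i=1}^NC'^{\otimes(i-1)}\otimes\Delta\otimes C^{\otimes(N-i)} .
\]
We bound the variation norm of the image of each summand under the map to multisets. Each of the $N-1$ ordinary points can be drawn from $\Pi$ with probability $\eta$, and from a residual law otherwise. Condition on which points are drawn from $\Pi$, say $n$ of them, and on the values of the others. Adding these fixed values to the multisets cannot increase the norm, so we may discard them.

Suppose first that the exceptional point has a product density $\prod_lf_l(u_l)$. The signed measure then factorizes over the layers. After symmetrization, its $l$th factor has density $(n+1)^{-1}\sum_{j=0}^nf_l(y_j)$ on $[0,1]^{n+1}$. The norm of this factor is at most $\|f_l\|_1$. If $\int f_l=0$, it is also at most $\|f_l\|_2/\sqrt{n+1}$.

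For type (I), the product of these norms is at most $B/(n+1)$. For type (II), the function $t^{-1}\psi_l(\cdot/t)$ has $L^1$ norm $\|\psi_l\|_1$ and $L^2$ norm $t^{-1/2}\|\psi_l\|_2$. Since $|S|\ge3$, the norm is at most
\[
B\int_0^1\min\big\{1,((n+1)t)^{-3/2}\big\}\,dt\le\frac{3B}{n+1}.
\]
(For $|S|=2$ this integral would carry a factor $\log n$, which is why pairs behave differently.) Finally, $n$ is binomial with parameters $N-1$ and $\eta$, so $\E(n+1)^{-1}\le1/(\eta N)$. Summing over $i$ and using linearity in $\Delta$ proves \eqref{eq:swap}.

\medskip
\noindent\textbf{Step 2: Domination.}
We show that every $\Delta\in\mathcal V$ has the limits \eqref{eq:R}, and that there are $c>0$ and $\bar C\in\mathcal C$ with $\bar C\ge c|\Delta|$ as measures.

Let $\bar\Delta\ge|\Delta|$ be obtained by taking absolute values of all coefficients and all $\psi_l$ in a representation of $\Delta$. Terms of type (I) have bounded densities, so they contribute zero to tail copulas of order two or more. Consider a term of type (II), with or without absolute values, and let $\Psi_l$ be the primitive of its $l$th function that vanishes at zero. Its margin on $S'$ is
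\[
\prod_{l\in S\setminus S'}\Psi_l(1)\ \prod_{l\in S'\setminus S}u_l\ \int_0^1\prod_{l\in S\cap S'}\Psi_l(u_l/t)\,dt .
\]
If $S\cap S'\ne\emptyset$ and $|u|$ is small, the integral can be extended to $(0,\infty)$, because the $\Psi_l$ vanish near zero. So every margin is homogeneous of degree at least one near the origin, and the limits exist.

The univariate margins $\bar\Delta_l$ have bounded densities, since $\int|\psi_l(z)|\,dz/z<\infty$ in type (II). Choose $c$ so that the densities of the $c\bar\Delta_l$ are at most $1/2$, and let $\mu$ be the mass of $c\bar\Delta$. Then
\[
\bar C=c\bar\Delta+(1-\mu)^{1-L}\bigotimes_l(\mathrm{Leb}-c\bar\Delta_l)
\]
is a copula. The added term has a bounded density, so $\bar C\in\mathcal C$.

\medskip
\noindent\textbf{Step 3: Approximation.}
Let $C,C'\in\mathcal C$ have the same pairwise tail copulas. We show that $\Delta=C'-C$ is a $\|\cdot\|_*$-limit of elements of $\mathcal V$.

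Put $\delta_S=R'_S-R_S$, which is zero for $|S|\le2$. Take a continuous $\chi\ge0$ supported in $[1/4,1/2]$ with $\int\chi(z)\,dz/z=1$. For $|S|\ge3$ define
\[
\gamma^S(x)=\delta_S(x)\chi(|x|),\qquad
\Gamma^S(u)=\prod_{l\notin S}u_l\int_0^1\gamma^S(u_S/t)\,dt .
\]
By homogeneity, the integral equals $\delta_S(u_S)$ when $|u_S|\le1/4$. It is zero when some coordinate of $u_S$ equals one. Thus the margin of $\Gamma^S$ on $S'$ vanishes unless $S\subseteq S'$, equals $\delta_S$ near the origin if $S'=S$, and is $O(|u|^2)$ if $S'\supsetneq S$.

The function $\gamma^S(x)/(\sum_lx_l)^2$ is continuous on $[0,1]^S$ and vanishes on the boundary. By the Stone--Weierstrass theorem, it is a uniform limit of linear combinations of products $\prod_l\Psi_l(x_l)$, with $\Psi_l$ continuously differentiable and compactly supported in $(0,1)$. This class is closed under multiplication by polynomials. For each $\epsilon>0$ it therefore contains a function within $\epsilon|x|^2\mathbf 1\{|x|<1\}$ of $\gamma^S(x)$. Substituting this function for $\gamma^S$ turns $\Gamma^S$ into the distribution function of a combination of measures of type (II), with $\psi_l=\Psi_l'$. The error is zero on margins that do not contain $S$. On the others it is at most $\epsilon\int_{|u_S|}^\infty|u_S|^2t^{-2}dt=\epsilon|u_S|$. So $\Gamma^S$ lies in the closure of $\mathcal V$.

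The remainder $H=\Delta-\sum_{|S|\ge3}\Gamma^S$ is continuous, vanishes when a coordinate is zero, and has zero univariate margins. Moreover
\[
\omega(z):=\max_S\sup_{0<|u|\le z}|H_S(u)|/|u|\longrightarrow0\quad\text{as }z\downarrow0 .
\]
Let $H^{(n)}(u)=\E H(\tilde u)$, where each $u_l$ is rounded, independently and without bias, to a neighboring multiple of $1/n$. This multilinear interpolant is the distribution function of a signed measure whose density is constant on the grid cells. Expand that density in a tensor basis built from the constant function and step functions of integral zero. The univariate margins vanish, so only terms of type (I) occur. Thus $H^{(n)}\in\mathcal V$.

For $|u|\le z$ we have $|H_S^{(n)}(u)|\le\omega(z+1/n)\,\E|\tilde u|\le L\,\omega(z+1/n)|u|$. Also $H^{(n)}\to H$ uniformly. Hence $\limsup_n\|H^{(n)}-H\|_*\le(L+1)\omega(2z)$ for every small $z$, which completes this step.

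\medskip
\noindent\textbf{Step 4: A chain of small moves.}
Keep $C$, $C'$ and $\Delta$ as in Step 3, and fix $\eta\in(0,1/2)$. Choose $\tilde\Delta\in\mathcal V$ with $\|\Delta-\tilde\Delta\|_*\le\eta$, and let $\bar C$ be the copula that Step 2 provides for $\tilde\Delta$. For $0\le j\le J$ set
\[
C^{(j)}=(1-2\eta)\Big(C+\frac jJ\Delta\Big)+\eta\Pi+\eta\bar C,\qquad
\tilde C^{(j)}=C^{(j)}+\frac{1-2\eta}J\tilde\Delta .
\]
For large $J$, all these measures belong to $\mathcal C$ and dominate $\eta\Pi$. Increasing $J$ if necessary, \eqref{eq:swap} and \eqref{eq:same} give $\Phi(\tilde C^{(j)})=\Phi(C^{(j)})$ for all $j$. Furthermore,
\[
\|C^{(j+1)}-\tilde C^{(j)}\|_*\le\eta/J,\qquad\|C^{(0)}-C\|_*\le2\eta,\qquad\|C^{(J)}-C'\|_*\le2\eta .
\]
So $|\Phi(C')-\Phi(C)|\le5\eta\operatorname{Lip}(\Phi)$. Letting $\eta\downarrow0$ proves necessity.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
The copulas $uv$ and $uv(1+(1-u)(1-v))$ both have tail copula zero. They differ in Kendall's tau, in Spearman's rho and in every $\lambda(q)$. The stable tail dependence functions
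\[
\tfrac12(x_1\vee x_2+x_1\vee x_3+x_2\vee x_3)\quad\text{and}\quad
\tfrac12(x_1\vee x_2\vee x_3+x_1+x_2+x_3)
\]
both give $R_{sm}(x,y)=\min(x,y)/2$ for every pair, while $R_{123}(1,1,1)$ equals $0$ and $1/2$, respectively. Any further coordinates are taken independent.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

We use the following case of de Jong's theorem \cite[Proposition 3.2]{dJ}. Let $H_{ij}=H_N(\mathbf U_i,\mathbf U_j)$ be a symmetric kernel with $\E[H_{12}\mid\mathbf U_1]=0$, and let $\sigma_N^2=\Var\sum_{i<j}H_{ij}$. If
\begin{equation}\label{eq:dj}
N^2\E H_{12}^4+N^3\E H_{12}^2H_{13}^2+N^4\E H_{12}H_{23}H_{34}H_{41}=o(\sigma_N^4),
\end{equation}
then $\sigma_N^{-1}\sum_{i<j}H_{ij}$ converges in law to $\mathcal N(0,1)$.

\medskip
\noindent\textbf{Step 1: Reduction to a quadratic form.}
Under \eqref{eq:second}, the errors in \eqref{eq:eps} satisfy $\max_{k\le2K}|\epsilon(k)|=O_P((K/N)^\rho)$. Hence $\|e^W-e^0\|=O_P(K^{1/2}(K/N)^\rho\Lambda)$, which is polynomially small in $N$ by the choice of $a$. Lemmas~\ref{lem:deg} and \ref{lem:bah} then give
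\[
\langle e_l,e_{l'}\rangle=\langle\zeta_l,\zeta_{l'}\rangle+O_P(1),\qquad l,l'\in\{s,m\}.
\]
By \eqref{eq:cov} and \eqref{eq:second}, $\E\langle\zeta_s,\zeta_m\rangle=\lambda\Lambda+O(1)$. All three inner products have variance $O(\Lambda)$ by Lemma~\ref{lem:var}. Put $\boldsymbol\zeta(k)=(\zeta_s(k),\zeta_m(k))^\top$. A Taylor expansion yields
\[
\Lambda(\hat\lambda_K^{s,m}-\lambda)=\sum_{k\le K}\boldsymbol\zeta(k)^\top M\boldsymbol\zeta(k)+O_P(1),\qquad
M=\frac12\begin{pmatrix}-\lambda&1\\1&-\lambda\end{pmatrix},
\]
and the sum has mean $O(1)$.

Let $\mathbf v_i(k)=(v_{is}(k),v_{im}(k))^\top$ and $H_{ij}=\sum_{k\le K}\mathbf v_i(k)^\top M\mathbf v_j(k)$. The sum equals $\sum_iH_{ii}+2\sum_{i<j}H_{ij}$. By \eqref{eq:mom},
\[
\Var\sum_iH_{ii}\le B\sum_{k,k'}\frac{k\wedge k'}{k^2k'^2}\le B .
\]
The off-diagonal part is centered, so $\Lambda(\hat\lambda_K^{s,m}-\lambda)=2\sum_{i<j}H_{ij}+O_P(1)$.

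\medskip
\noindent\textbf{Step 2: The variance.}
With $\Sigma_{kk'}=\E\,\boldsymbol\zeta(k)\boldsymbol\zeta(k')^\top$,
\[
\Var\Big(2\sum_{i<j}H_{ij}\Big)=2\Big(1-\frac1N\Big)\sum_{k,k'\le K}\tr(M\Sigma_{kk'}M\Sigma_{kk'}^\top).
\]
The entries of $\Sigma_{kk'}$ are at most $2/(k\vee k')$ in absolute value. So pairs with $|\log(k'/k)|>A$ contribute at most $Be^{-A}\Lambda$. Uniformly over the other pairs, \eqref{eq:cov} and its single-layer analogue give
\[
\sqrt{kk'}\,\Sigma_{kk'}=\Sigma(\log(k'/k))+o(1),\qquad
\Sigma(t)=\begin{pmatrix}e^{-|t|/2}&r(t)\\r(-t)&e^{-|t|/2}\end{pmatrix}.
\]
Pass to the limit in the Riemann sum and then let $A\to\infty$. The variance divided by $\Lambda$ tends to $2\int\tr(M\Sigma(t)M\Sigma(t)^\top)\,dt$. Multiplying out shows that this is $\sigma^2$. If $\sigma^2=0$, the proof is complete.

\medskip
\noindent\textbf{Step 3: Fourth moments.}
Expand the products and apply \eqref{eq:mom} at each node. With all indices ranging over $[K]$,
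\begin{align*}
N^2\E H_{12}^4&\le B\sum\frac{(\min_jk_j)^2}{k_1^2k_2^2k_3^2k_4^2}\le B\sum_kk^{-3}\le B,\\
N^3\E H_{12}^2H_{13}^2&\le B\sum\frac{(\min_jk_j)(k_1\wedge k_2)(k_3\wedge k_4)}{k_1^2k_2^2k_3^2k_4^2}\le B\sum_{k,k'}\frac{k\wedge k'}{k^2k'^2}\le B,\\
N^4|\E H_{12}H_{23}H_{34}H_{41}|&\le B\tr P^4,\qquad P=\big(1/(k\vee k')\big)_{k,k'\le K}.
\end{align*}
Schur's test with the vector $(k^{-1/2})$ bounds the operator norm of $P$ by $4$. Hence $\tr P^4\le16\tr P^2\le B\Lambda$. When $\sigma^2>0$, the quantity $\sigma_N^4$ is of order $\Lambda^2$, so \eqref{eq:dj} holds.\qed

\subsection{Proof of Theorem \ref{thm:low}}

\noindent\textbf{Step 1: The perturbation.}
Let $\psi=\mathbf 1_{(1,2]}-\mathbf 1_{(2,3]}$, $\Psi(x)=\int_0^x\psi$ and $c_0=\int\Psi(z)^2z^{-2}dz$. For $j\ge0$ put $t_j=2^{-j}t_0$, $I_j=(t_j/2,3t_j]$ and
\[
f_j(u,v)=\frac1{c_0}\int_{t_{j+1}}^{t_j}\psi(u/t)\psi(v/t)\frac{dt}{t^2}.
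\]
The function $f_j$ is supported in $I_j^2$, is bounded by $1/(c_0t_j)$, and integrates to zero in each variable. Let $C^\epsilon=C+\epsilon\sum_jf_j\,du\,dv$. For $u,v\le t_0$,
\[
C^\epsilon(u,v)-C(u,v)=\frac\epsilon{c_0}\int_0^\infty\Psi(u/t)\Psi(v/t)\,dt .
\]
This is homogeneous of degree one and equals $\epsilon u$ when $u=v$.

Each point lies in at most three of the squares $I_j^2$, so \eqref{eq:wedge} gives $C\ge\sum_j\eta(18t_j)^{-1}\mathbf 1_{I_j^2}\,du\,dv$. Let $\Pi_j$ be the uniform law on $I_j^2$. We can therefore write
\begin{equation}\label{eq:mix}
C^\epsilon=C_{\rm rest}+\sum_{j\ge0}p_j(1+\epsilon h_j)\Pi_j,
\end{equation}
where $C_{\rm rest}\ge0$ does not depend on $\epsilon$, $p_j\le\eta t_j$, and $h_j=18t_jf_j/\eta$. Here $|h_j|\le A:=18/(c_0\eta)$. Thus $C^\epsilon\in\mathcal C$ whenever $0\le A\epsilon\le1/2$.

\medskip
\noindent\textbf{Step 2: One component.}
We use a simple form of the second moment bound of \cite{BH}; see also \cite{JWX}. Take $n$ points from $(1+\epsilon h_j)\Pi_j$ and erase the pairing. The likelihood ratio with respect to $\epsilon=0$ is
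\[
\mathsf L=\frac1{n!}\sum_\pi\sum_{S\subseteq[n]}\prod_{i\in S}\epsilon h_j(u_i,v_{\pi(i)}).
\]
Under $\epsilon=0$, the terms $(\pi,S)$ and $(\pi',S')$ are orthogonal unless $S=S'$ and $\pi(S)=\pi'(S)$. For independent uniform permutations the last event has probability $1/\binom n{|S|}$. Hence $\E_0\mathsf L^2\le\sum_{k\ge0}(A\epsilon)^{2k}$. The Kullback--Leibler divergence is at most $\log\E_0\mathsf L^2\le2A^2\epsilon^2$, for every $n$.

\medskip
\noindent\textbf{Step 3: Summing over components.}
Reveal, for each value in each layer, the component of \eqref{eq:mix} that produced it. This can only increase the divergence. The law of the component counts does not depend on $\epsilon$. Given the counts, the components are independent, and $C_{\rm rest}$ and the empty components contribute nothing. Therefore
\[
\mathrm{KL}(\mathsf P_{C^\epsilon}\,\|\,\mathsf P_C)\le2A^2\epsilon^2\sum_j\min\{1,Np_j\}\le B\epsilon^2\log N .
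\]
For small $c$, Pinsker's inequality gives $\TV(\mathsf P_{C^{\epsilon_N}},\mathsf P_C)\le1/2$, and the same bound holds for the unmatched layers. The two UTD coefficients differ by $\epsilon_N$, so the two error probabilities in the theorem sum to at least $1/2$.\qed

\end{document}
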